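\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bz}{{\boldsymbol z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\app}{app}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
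\newtheorem{remark}[lemma]{Remark}

\title[Data Compression for Non-Smooth Loss Functions]{Data Compression for Non-Smooth Loss Functions: Optimal Rates in Korobov Spaces and Wiener Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quasi-Monte Carlo data compression replaces the mean squared error over $N$ data points in $[0,1]^d$ by a weighted sum over $L\ll N$ points. Gnewuch, Harsha and Wnuk showed that the convergence rate can be made arbitrarily high for smooth models. We determine the best possible rate for every loss with finitely many power singularities of order $p\ge1$. This includes the absolute, quantile, hinge and Huber losses. Let $d$ be fixed, and let the models range over a ball, large enough to reach a singularity, in a Korobov or mixed Sobolev space of smoothness $\alpha\ge2$. Then the minimal compression error for the worst data set is $L^{-r+o(1)}$, where
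\[
r=\min\Big\{\alpha,\ \frac12+\frac{2p+1-1/\alpha}{2D}\Big\}.
\]
Here $D=d+1$ for regression with bounded responses, and $D=d\ge2$ for binary classification. For Wiener algebras, $\alpha$ is replaced by $\alpha+\frac12$ in this formula. The rate is attained by a subset of the data with positive weights, and no data structure of comparable size does better. If $\alpha\ge p+1$, a randomized algorithm finds such a subset in $O(N\log L)$ operations. The main new tool is a partition theorem for arbitrary point sets and level sets of smooth functions.
\end{abstract}

\maketitle

\section{Introduction}

Consider data points $\cX=\{\bx_1,\dots,\bx_N\}\subset[0,1]^d$ with responses $\cY=\{y_1,\dots,y_N\}$. A model $f=f_{\boldsymbol\theta}:[0,1]^d\to\R$ is fitted by minimizing the empirical loss
\[
e(f,\cX,\cY)=\frac1N\sum_{n=1}^N\cL(f(\bx_n),y_n),
\]
possibly together with a regularization term that does not involve the data. We treat two settings:
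\begin{itemize}
\item \emph{regression}, where $y_n\in[0,1]$ and $\cL(t,y)=\rho(t-y)$, and we put $D:=d+1$;
\item \emph{classification}, where $d\ge2$, $y_n\in\{-1,1\}$ and $\cL(t,y)=\rho(yt)$, and we put $D:=d$.
\end{itemize}
With $t_+=\max(t,0)$, the loss function is assumed to have the form
\begin{equation}\label{eq:rho}
\rho(t)=\rho_0(t)+\sum_{i=1}^I\big[a_i\,(t-t_i)_+^p+b_i\,(t_i-t)_+^p\big],\qquad \rho_0\in C^\infty(\R),\quad p\ge1 .
\end{equation}
We call $p$ its \emph{order}, and set $p=\infty$ if $\rho$ is smooth. Familiar examples are:
\begin{enumerate}[label=(\alph*)]
\item the absolute, quantile, $\varepsilon$-insensitive and hinge losses, with $p=1$;
\item the Huber, expectile and squared hinge losses, with $p=2$;
\item the loss $|t|^p$, if $p$ is not an even integer;
\item the squared and logistic losses, with $p=\infty$.
\end{enumerate}

An optimization procedure evaluates the loss many times. It is therefore attractive to replace it by a short sum
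\begin{equation}\label{eq:app}
\app_L(f,\cX,\cY)=\sum_{\ell=1}^{L}W_\ell\,\cL(f(\bz_\ell),\widetilde y_\ell),\qquad L\ll N .
\end{equation}
For a class $\cF$ of models, the compression error is
\[
\err:=\sup_{f\in\cF}|e(f,\cX,\cY)-\app_L(f,\cX,\cY)| .
\]
If all $f_{\boldsymbol\theta}$ lie in $\cF$, a minimizer of the compressed objective is within $2\err$ of optimal for the original one, whatever the regularization term.

For the squared loss, Dick and Feischl \cite{DF} constructed approximations of a closely related form on digital nets, with rates below $1$. Gnewuch, Harsha and Wnuk \cite{GHW} used rank-$1$ lattices. For models of mixed smoothness $\alpha$ they obtained a rate of about $\alpha/2$, in every dimension and without assumptions on the data. Both constructions start by expanding the square. This leaves open whether rates beyond the subsampling rate $\frac12$ are available for the other standard losses, and where the limit of data compression lies.

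We answer both questions. Let $\cF$ be the ball of radius $B$ in a Korobov space, a mixed Sobolev space or a Wiener algebra of smoothness $\alpha\ge2$; see Section~\ref{se:analysis} for the definitions. To exclude degenerate cases, we assume throughout that $\rho$ is not smooth on $(-B,B)$ if $p<\infty$, and not constant on $(-B,B)$ if $p=\infty$. Put $\beta:=\alpha$ for Korobov and Sobolev spaces, $\beta:=\alpha+\frac12$ for Wiener algebras, and
\begin{equation}\label{eq:rate}
s:=p+\frac12-\frac1{2\beta},\qquad r^*:=\min\Big\{\beta,\ \frac12+\frac sD\Big\}.
\end{equation}
For fixed $d$ and every $\varepsilon>0$ we prove the following.
\begin{itemize}
\item Every data set has a subset of at most $L$ pairs, with positive weights of sum one, for which $\err\lesssim L^{-r^*+\varepsilon}$ (Theorem~\ref{th:upper}).
\item If $\beta\ge p+1$, a randomized algorithm attains this bound in expectation with $O(N\log L)$ operations (Theorem~\ref{th:fast}). For the losses in (a), this covers all $\alpha\ge2$.
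\item Every method that stores $L$ bits about the data has error $\gtrsim L^{-r^*}$ for some data set (Theorem~\ref{th:lower}).
\item Let $p<\infty$. If the nodes $\bz_\ell$ are fixed in advance, as for lattices and nets, and the weights are polynomially bounded, then the rate is at most $p/d$ (Theorem~\ref{th:fixed}).
\end{itemize}
Thus subsampling can always be beaten by a power of $L$. A single kink in the loss, however, caps the rate for any smoothness of the model, and makes it depend on the dimension.

The closest earlier results concern \emph{affine} models. For these and $\rho(t)=|t|$, the problem is that of approximating zonoids by zonotopes, studied by Bourgain, Lindenstrauss and Milman \cite{BL,BLM} and by Matou\v sek \cite{M96}. Siegel \cite{S} obtained the order $L^{-1/2-(2p+1)/(2D)}$ for $\rho(t)=t_+^p$ with integer $p$. Li, Lin and Woodruff \cite{LLW} proved upper and lower bounds with this exponent for general data structures, and applied them to linear support vector machines. This exponent is the limit of $r^*$ as $\alpha\to\infty$. For smooth losses and Hilbert spaces of models, the task is kernel quadrature for a discrete measure. There the exponent $\alpha$ is within reach of general theory \cite{DKU,NSU}, and we do not claim that endpoint as new.

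The arguments for affine models split the data into groups such that each hyperplane cuts only a few of them. No such partition exists for our classes, since a smooth function can take any prescribed signs on a finite set. We show that a substitute does exist if each group that is cut is counted with the oscillation of the function on it (Theorem~\ref{th:crossing}). The lower bound shows that the term $-\frac1{2\beta}$ in \eqref{eq:rate}, which has no counterpart for affine models, is necessary.

The paper is organized as follows. Section~\ref{se:weights} constructs the partition and the weights, and bounds the error by a Gaussian width. Section~\ref{se:analysis} estimates this width in three steps:
\begin{itemize}
\item proving the crossing estimate for smooth functions,
\item using it for the small scales of the loss,
\item and treating the large scales by Fourier truncation.
\end{itemize}
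Section~\ref{se:lower} contains the lower bounds, and Section~\ref{se:comparison} compares the results with \cite{DF,GHW}. Our aim is to find the exponent. The constants depend on $d$ and $\varepsilon$ and are not optimized. We do not treat $\alpha<2$ or discontinuous losses.

\section{Derivation of compression weights}\label{se:weights}

For regression, put $\bu=(\bx,y)$ and $\cG:=\{\bu\mapsto f(\bx)-y:f\in\cF\}$. For classification, we compress each of the two label classes to at most $L/2$ points and recombine them in proportion to their sizes. Since $\cF=-\cF$, we may then put $\bu=\bx$ and $\cG:=\cF$.

In both cases we are given the uniform probability measure $\mu$ on a finite set $U\subset[0,1]^D$. We seek a probability measure $\nu$ on $U$ with few atoms for which
\[
\err(\mu,\nu):=\sup_{g\in\cG}\Big|\int\rho\circ g\,d(\mu-\nu)\Big|
\]
is small. The functions $\rho\circ g$ are uniformly bounded and uniformly Lipschitz. After a random perturbation of size at most $L^{-\beta}$, we may therefore assume that the data points are distinct.

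We fix a small parameter $\tau\in(0,\frac18]$, put $q:=\lceil 2D\beta/\tau\rceil$, and let $\Pi$ be the space of polynomials on $\R^D$ of total degree less than $q$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $\cF$, $\rho$, $\tau$ and $\varepsilon$, but never on the data, on $L$, or on the scales $h$ and $\delta$ introduced below.

\subsection{Partitioning the data}

For a function $g$ on a set $C$, write $\osc_Cg=\sup_Cg-\inf_Cg$. We say that $g$ \emph{crosses} $C$ if it takes both a strictly positive and a strictly negative value on $C$. We use the simplicial partition theorem in the following form.

\begin{lemma}[Matou\v sek \cite{M92}]\label{le:mat}
Let $r\ge2$, and let $C\subset\R^D$ be finite with $|C|\ge2r$. Then $C$ can be partitioned into between $r/2$ and $2r$ classes, of sizes between $\lfloor|C|/r\rfloor$ and $2\lfloor|C|/r\rfloor$, such that every affine function crosses at most $c_Dr^{1-1/D}$ classes. For fixed $r$ and $D$, this takes $O(|C|)$ operations.
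\end{lemma}

We also need the classes to be smaller than $C$ in every direction.

\begin{lemma}\label{le:step}
Let $R\ge2$ be an integer and $A:=c'_D\log R$, with $c'_D$ large enough. Every finite $C\subset\R^D$ can be partitioned into at most $AR^D$ sets $C'$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|C'|\le\max(1,|C|R^{-D})$;
\item $\osc_{C'}P\le R^{-1}\osc_CP$ for every affine function $P$;
\item every affine function crosses at most $AR^{D-1}$ of the sets $C'$.
\end{enumerate}
For fixed $R$ and $D$, this takes $O(|C|)$ operations.
\end{lemma}

\begin{proof}
In this proof, implied constants depend only on $D$. Pick $\bv_0\in C$. Successively pick $\bv_i\in C$ farthest from the affine hull of $\bv_0,\dots,\bv_{i-1}$, until $\bv_0,\dots,\bv_k$ span the affine hull of $C$. For $\bu\in C$ write $\bu=\bv_0+\sum_{i=1}^kP_i(\bu)(\bv_i-\bv_0)$ with affine functions $P_i$. Projecting orthogonally along $\bv_1-\bv_0,\dots,\bv_{i-1}-\bv_0$ gives $|P_i|\le1+\sum_{j>i}|P_j|$ on $C$. Hence $|P_i|\le2^D$ on $C$. Every affine $P$ equals $P(\bv_0)+\sum_i(P(\bv_i)-P(\bv_0))P_i$ on $C$. So (b) holds whenever
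\[
\Delta(C'):=\sum_{i=1}^k\osc_{C'}P_i\le 1/R .
\]

Apply Lemma~\ref{le:mat} with $r=(cR)^D$, where $c\ge2$. The classes satisfy (a), and
\[
\sum_{C'}\Delta(C')=\sum_{i=1}^k\int_{-2^D}^{2^D}\#\{C':P_i-t\text{ crosses }C'\}\,dt=O(r^{1-1/D}).
\]
If $c$ is large in terms of $D$, at least half of the classes have $\Delta(C')\le1/R$. These contain at least a third of the points. Keep them and repeat with the remaining points, using the same $r$ and the same $P_i$.

If fewer than $2r$ points remain at some stage, split them into singletons. Otherwise at most $|C|R^{-D}$ points remain after $O(\log R)$ rounds, and we split these by a grid of mesh $1/(DR)$ in the coordinates $P_1,\dots,P_k$. Each round, including the last, produces $O(R^D)$ sets, of which an affine function crosses $O(R^{D-1})$.
\end{proof}

Fix $R$ so large that $2A\le R^\tau$. Let $\cP_1:=\{U\}$, and obtain $\cP_{h/R}$ by applying Lemma~\ref{le:step} to each member of $\cP_h$. From now on $h=R^{-i}$ for an integer $i\geq0$, and the members of $\cP_h$ are called \emph{cells}. By induction:
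\begin{enumerate}[label=(P\arabic*)]
\item There are at most $A^ih^{-D}\le h^{-D-\tau}$ cells. Each lies in an axis-parallel cube of side $h$, and each is a singleton or has $\mu(C)\le h^D$.
\item Every affine function crosses at most $A^ih^{1-D}$ cells.
\end{enumerate}

For $S\subset\R^M$ and a standard Gaussian vector $G$, let $w(S):=\E\sup_{v\in S}|\langle G,v\rangle|$. This \emph{Gaussian width} is subadditive, and it is unchanged by taking the absolutely convex hull. We call a linear map $T:\R^U\to\R^M$ \emph{$h$-admissible} if $M\le h^{-2D}$ and
\begin{equation}\label{eq:adm}
\|T\phi\|_2^2\le4h^D\sum_{C\in\cP_h}\dist_C(\phi)^2,\qquad\text{where }\dist_C(\phi):=\min_{Q\in\Pi}\max_C|\phi-Q| .
\end{equation}
In particular, $\|T\phi\|_2\le2h^{-\tau/2}\|\phi\|_\infty$.

\subsection{Weights from local moment matching}

The first construction uses the randomized Carath\'eodory reduction of \cite{BL}; see also \cite{LLW}.

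\begin{lemma}\label{le:local}
Given $\cP_h$, one can compute in $O(|U|)$ operations a random probability measure $\nu$ on $U$ with at most $h^{-D-\tau}\dim\Pi$ atoms and
\[
\E\err(\mu,\nu)\le\sqrt{2\pi}\,h^{D/2}\sup_{T\ h\text{-admissible}}w\big(T(\rho\circ\cG)\big).
\]
\end{lemma}

\begin{proof}
Treat the cells independently, starting from $\nu=\mu$. While a cell carries more than $\dim\Pi$ atoms, take $1+\dim\Pi$ of them, and find a non-zero signed measure $\xi$ on them that annihilates $\Pi$. Since $1\in\Pi$, the set of $t$ with $\nu+t\xi\ge0$ is an interval $[t',t'']$ with $t'<0<t''$. Replace $\nu$ by $\nu+t\xi$, where $t\in\{t',t''\}$ is random with mean zero. Each such step costs $O(1)$ operations and removes an atom.

For the final measure, the random functionals $Z_C(\phi):=\int_C\phi\,d(\nu-\mu)$ are independent and centered. By (P1), $|Z_C(\phi)|\le2h^D\dist_C(\phi)$. Hence $T\phi:=(h^{-D/2}Z_C(\phi))_{C\in\cP_h}$ is $h$-admissible for every outcome. Gaussian symmetrization \cite[Chapter~6]{V}, with independent standard Gaussians $G_C$, gives
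\[
\E\sup_{g}\Big|\sum_CZ_C(\rho\circ g)\Big|\le\sqrt{2\pi}\,\E\sup_g\Big|\sum_CG_CZ_C(\rho\circ g)\Big|=\sqrt{2\pi}\,h^{D/2}\,\E\,w\big(T(\rho\circ\cG)\big).\qedhere
\]
\end{proof}

\subsection{Weights from partial colouring}

The second construction can also match moments that are not local. As in \cite{M96,S}, it removes a fixed fraction of the atoms at a time. We use the following result of Rothvoss \cite{R}. There is an absolute constant $c_0>0$ such that, if $E\subset\R^m$ is a subspace of dimension at least $(1-c_0)m$, then every closed symmetric convex subset of $E$ of standard Gaussian measure at least $e^{-c_0m}$ in $E$ contains a point of $[-1,1]^m$ with at least $c_0m$ coordinates in $\{-1,1\}$.

\begin{lemma}\label{le:colour}
Let $\nu$ be a probability measure with $2m$ or $2m+1$ atoms, where $m\ge1/c_0$, and let $U'$ consist of its $m$ lightest atoms. Let $V\subset\R^{U'}$ be a subspace that contains the constants and has dimension at most $c_0m$. Let $T$ be $m^{-1/2}$ times the orthogonal projection onto $V^\perp$. Then there is a probability measure $\nu'$ on the support of $\nu$, with at least $c_0m/2$ fewer atoms, such that
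\[
\err(\nu,\nu')\le2m^{-1/2}\,w\big(T(\rho\circ\cG)\big).
\]
\end{lemma}

\begin{proof}
The weights satisfy $\nu_\bu\le1/m$ for $\bu\in U'$. On $\R^{U'}$ consider the seminorm
\[
\|\xi\|:=\sqrt m\,\sup_{g\in\cG}\Big|\sum_{\bu\in U'}\nu_\bu\,\xi_\bu\,T(\rho\circ g)(\bu)\Big| .
\]
By the contraction principle, $\E\|G\|\le\sigma:=m^{-1/2}w(T(\rho\circ\cG))$. By Jensen's inequality, the same bound holds for a standard Gaussian vector in $E:=\{\xi:(\nu_\bu\xi_\bu)_\bu\perp V\}$. So $\{\xi\in E:\|\xi\|\le2\sigma\}$ has Gaussian measure at least $\frac12\geq e^{-c_0m}$ in $E$.

Take the point $\xi$ given by Rothvoss's result, with its sign chosen so that at least $c_0m/2$ coordinates equal $-1$. Put $\nu'_\bu=(1+\xi_\bu)\nu_\bu$ on $U'$, and leave the other weights unchanged. Since $\xi\in E$, the total mass is preserved and $\err(\nu,\nu')=\|\xi\|\le2\sigma$.
\end{proof}

\section{Error and cost analysis}\label{se:analysis}

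Let $\eta(\bk):=\prod_j\max(1,|k_j|)$. The \textbf{Korobov space} $H_{\alpha,d}$ and the \textbf{Wiener algebra} $\cA_{\alpha,d}$ consist of the real $1$-periodic functions with finite norm
\[
\|f\|_{H_{\alpha,d}}=\Big(\sum_{\bk\in\Z^d}\eta(\bk)^{2\alpha}|\widehat f_\bk|^2\Big)^{1/2}
\quad\text{and}\quad
\|f\|_{\cA_{\alpha,d}}=\sum_{\bk\in\Z^d}\eta(\bk)^{\alpha}|\widehat f_\bk|,
\]
respectively. The coordinate weights used in \cite{GHW} would only change our constants. The \textbf{mixed Sobolev space} $W_{\alpha,d}$ is the $d$-fold Hilbert tensor product of the non-periodic Sobolev space $H^\alpha(0,1)$. In each space the constant function $1$ has norm one, and $\cA_{\alpha,d}\subset H_{\alpha,d}\subset W_{\alpha,d}$ continuously.

Recall that $\alpha\ge2$, and put
\[
a:=\beta-\tfrac12-\tau>1,\qquad\gamma:=\frac1{\beta-2\tau}<1,\qquad\omega_\bk(\bu):=e^{\pi i\bk\cdot\bu}.
\]
We use only two properties of $\cG$:
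\begin{enumerate}[label=(G\arabic*)]
\item $\cG$ is bounded in $W_{2,D}$.
\item For some constant $B'$, every $g\in\cG$ extends to an element of
\[
\cW:=\Big\{g=\sum_{\bk\in\Z^D}\widehat g_\bk\,\omega_\bk\ \text{ real-valued}:\ \sum_\bk\eta(\bk)^a|\widehat g_\bk|\le B'\Big\}.
\]
\end{enumerate}
Property (G2) is immediate for Wiener algebras. For Korobov spaces it follows from the Cauchy--Schwarz inequality, because $\sum_\bk\eta(\bk)^{-1-2\tau}<\infty$. For Sobolev spaces, first apply in each variable a bounded extension operator from $H^\alpha(0,1)$ to the $2$-periodic Sobolev space. In regression, we also extend $y\in[0,1]$ to a smooth $2$-periodic function. Both properties persist when a fixed constant is added to all $g\in\cG$.

We write $X\lessapprox Y$ if $X\lesssim h^{-c\tau}Y$ for some $c$ that depends only on $\alpha$, $p$ and $D$.

\subsection{Entropy estimates}

\begin{lemma}\label{le:entropy}
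For every $\vartheta>0$, the set $\cW$ can be covered by $\exp(O(\vartheta^{-\gamma}))$ balls of radius $\vartheta$ in the uniform norm.
\end{lemma}

\begin{proof}
We use Maurey's sampling argument \cite{P}. Let $l\ge2$ be an integer and $g\in\cW$. Round the $O(l\log^Dl)$ coefficients with $\eta(\bk)\le l$ to precision $l^{-a-2}$, and discard those with $\eta(\bk)>l^2$. This causes an error $O(l^{-a-1/2})$.

The remaining part of $g$ is $2B'l^{-a}$ times a convex combination of functions $\pm\operatorname{Re}\omega_\bk$ and $\pm\operatorname{Im}\omega_\bk$ with $\eta(\bk)\le l^2$. Replace this combination by the mean of $l$ independent samples from it. By Hoeffding's inequality on a grid of mesh $l^{-3}$, some outcome has uniform error $O(\sqrt{\log l/l})$. We have thus described $g$ up to $O(l^{-a-1/2}\sqrt{\log l})$ by $O(l\log^{D+1}l)$ bits. Since $\gamma>1/(a+\frac12)$, the claim follows.
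\end{proof}

\begin{corollary}\label{co:dudley}
For $j=1,\dots,N_0$, let $F_j$ map a subset of $\cW$ into $\R^M$. Suppose that $\|F_j(g)\|_2\le\sigma$ and $\|F_j(g)-F_j(g')\|_2\le\Lambda\|g-g'\|_\infty$. Then the union $S$ of the images satisfies
\[
w(S)\lesssim\sigma\sqrt{1+\log N_0}+\Lambda^{\gamma/2}\sigma^{1-\gamma/2}.
\]
\end{corollary}

\begin{proof}
The covering number $N(t)$ of $S$ at radius $t$ satisfies $\log N(t)\le\log N_0+O((\Lambda/t)^\gamma)$. Insert this into Dudley's bound $w(S)\lesssim\sigma+\int_0^\sigma\sqrt{\log N(t)}\,dt$; see \cite[Chapter~8]{V}.
\end{proof}

\subsection{Crossing estimates for smooth functions}

Let $\omega(g,C)$ be the uniform distance on $C$ from $g$ to the affine functions. The next theorem says that the cells behave, for an arbitrary set $U$, as if each level set met only $h^{1-D}$ of them, with oscillation $h$ on each.

\begin{theorem}\label{th:crossing}
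For all $g\in W_{2,D}$ and $t\in\R$,
\begin{align}
\sum_{C\in\cP_h}\omega(g,C)^2&\lesssim h^{4-D-\tau}\,\|g\|^2_{W_{2,D}},\label{eq:omega}\\
\sum_{\substack{C\in\cP_h\\ g-t\text{ crosses }C}}\osc_Cg&\lesssim h^{2-D-\tau}\,\|g\|_{W_{2,D}}.\label{eq:cross}
\end{align}
\end{theorem}

\begin{proof}
Let $\|g\|_{W_{2,D}}\le1$ and $h=R^{-i}$. Mixed Sobolev spaces of order one embed into the continuous functions. Hence $g$, the derivatives $\partial_jg$, and the derivatives $\partial_j\partial_kg$ with $j\neq k$ are bounded. Moreover, $\lambda_j(z):=\sup_{\bu:u_j=z}|\partial_j^2g(\bu)|$ satisfies $\|\lambda_j\|_{L_2(0,1)}\lesssim1$.

Let $\prod_jI_j(C)$ be the smallest closed axis-parallel box containing $C$. On this box, $\partial_jg$ oscillates by at most $O(h)+\int_{I_j(C)}\lambda_j$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
\omega(g,C)^2\lesssim h^4+h^3\sum_{j=1}^D\int_{I_j(C)}\lambda_j(z)^2\,dz .
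\]
If $z$ is interior to $I_j(C)$, then the affine function $u_j-z$ crosses $C$. So (P1) and (P2) yield $\sum_C\omega(g,C)^2\lesssim A^ih^{4-D}$. This proves \eqref{eq:omega}, and it also gives
\begin{equation}\label{eq:omega1}
\sum_{C\in\cP_h}\omega(g,C)\lesssim A^ih^{2-D}.
\end{equation}

Let $S_i$ be the left-hand side of \eqref{eq:cross}. Consider a cell $C\in\cP_h$ crossed by $g-t$. Choose an affine $P$ with $|g-t-P|\le\omega:=\omega(g,C)$ on $C$. Let $C'\subset C$ be a cell of $\cP_{h/R}$ crossed by $g-t$. There are two cases.

If $|P|\le\omega$ on $C'$, then $\osc_{C'}g\le4\omega$.

Otherwise $P-\omega$ or $P+\omega$ crosses $C'$, because $P<\omega$ wherever $g<t$, and $P>-\omega$ wherever $g>t$. By Lemma~\ref{le:step}(c), this happens for at most $2AR^{D-1}$ cells $C'\subset C$. By Lemma~\ref{le:step}(b), each of them satisfies
\[
\osc_{C'}g\le R^{-1}(\osc_Cg+2\omega)+2\omega\le R^{-1}\osc_Cg+4\omega .
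\]

Every crossed cell has a crossed parent. Summing and using \eqref{eq:omega1}, we obtain
\[
S_{i+1}\le2AR^{D-2}S_i+4AR^D\sum_{C\in\cP_h}\omega(g,C)\le2AR^{D-2}S_i+O\big((AR^{D-2})^i\big).
\]
Since $S_0\lesssim1$, it follows that $S_i\lesssim(2AR^{D-2})^i\le h^{2-D-\tau}$.
\end{proof}

\subsection{Small scales of the loss}

For a fixed $\psi\in C_c^\infty(\R)$ and $0<\delta\le1$, put
\[
\Psi_\delta:=\{\psi(g/\delta):g\in\cG\}.
\]
Implied constants may now also depend on $\psi$.

\begin{lemma}\label{le:small}
Let $\psi$ be supported in $[-2,2]$, and let $T$ be $h$-admissible. Then for all $0<\delta\le1$,
\[
w(T\Psi_\delta)\lessapprox h\,\delta^{-(1+\gamma)/2}.
\]
\end{lemma}

\begin{proof}
Put $\vartheta:=h^\tau\delta$. By Lemma~\ref{le:entropy}, there are $g_1,\dots,g_{N_0}\in\cG$ with $\log N_0\lessapprox\delta^{-\gamma}$ such that the sets $\cG_j:=\{g\in\cG:\|g-g_j\|_\infty\le\vartheta\}$ cover $\cG$.

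Call a cell $C\in\cP_h$ \emph{active} for $j$ if the interval $[\min_Cg_j,\max_Cg_j]$ is longer than $2\vartheta$ and meets $[-3\delta,3\delta]$. An active cell is crossed by $g_j-k\vartheta$ for some integer $k$ with $|k|\le3h^{-\tau}+2$. By \eqref{eq:cross}, the number of active cells is
\[
\lesssim h^{-\tau}\,h^{2-D-\tau}/\vartheta\lessapprox h^{2-D}/\delta .
\]
Let $U_j$ be their union. For $g\in\cG_j$ we split $\psi(g/\delta)$ into its parts on $U_j$ and on $U\setminus U_j$.

By \eqref{eq:adm}, $\|T(1_{U_j}\phi)\|_2\lessapprox h\delta^{-1/2}\|\phi\|_\infty$ for every $\phi$. So Corollary~\ref{co:dudley} applies to the maps $g\mapsto T(1_{U_j}\psi(g/\delta))$ with $\sigma\lessapprox h\delta^{-1/2}$ and $\Lambda\lessapprox h\delta^{-3/2}$. The first parts therefore have width $\lessapprox h\delta^{-(1+\gamma)/2}$.

Now let $C$ be inactive and $g\in\cG_j$. We claim that
\begin{equation}\label{eq:inactive}
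\dist_C\big(\psi(g/\delta)\big)\lesssim\omega(g,C)/\delta+h^{2D\beta}.
\end{equation}
This is trivial if $\psi(g/\delta)$ vanishes on $C$, or if $\omega(g,C)>\delta$. In the remaining case $\osc_Cg\le4h^\tau\delta$. Fix $\bu_0\in C$, and let $Q$ be the Taylor polynomial of degree $q-1$ of $\psi$ at $g(\bu_0)/\delta$. Then $\psi(g/\delta)=Q(g/\delta)+O(h^{\tau q})$ on $C$. If $P$ is the best affine approximation of $g$ on $C$, then $Q(g/\delta)=Q(P/\delta)+O(\omega(g,C)/\delta)$ on $C$, and $Q(P/\delta)\in\Pi$. This proves \eqref{eq:inactive}.

By \eqref{eq:adm}, \eqref{eq:omega} and \eqref{eq:inactive}, Corollary~\ref{co:dudley} applies to the second parts with $\sigma\lessapprox\min(1,h^2/\delta)$ and $\Lambda\lessapprox1/\delta$. Since $1-\gamma/2\ge\frac12$, their width is
\[
\lessapprox\delta^{-\gamma/2}\min(1,h^2/\delta)^{1-\gamma/2}\le\delta^{-\gamma/2}(h^2/\delta)^{1/2}.\qedhere
\]
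\end{proof}

\subsection{Large scales and truncation to a hyperbolic cross}

For $h^{1-2\tau}\le\delta\le1$, put
\[
H:=h^\tau\delta,\qquad J:=h^{2\tau-1}\delta\ge1,\qquad
K_\delta:=\Big\{\bk\in\Z^D:\prod_{j=1}^D(1+H|k_j|)\le(2h^{-\tau}J)^D\Big\}.
\]
This is a hyperbolic cross whose arms are thickened to width $1/H$. With $X=(2h^{-\tau}J)^D$ we have
\begin{equation}\label{eq:card}
|K_\delta|\le X\sum_{\|\bk\|_\infty\le X/H}\ \prod_{j=1}^D\frac1{1+H|k_j|}\lesssim XH^{-D}\log^D(2/h)\lesssim h^{-D}\log^D(2/h).
\end{equation}

\begin{lemma}\label{le:large}
Let $T$ be $h$-admissible and $h^{1-2\tau}\le\delta\le1$. Then
\[
w(T\Psi_\delta)\lessapprox(h/\delta)^{\kappa a}\,\delta^{a-1-\gamma/2}+h^{D\beta}
\]
holds with $\kappa=1$. It holds with $\kappa=D$ if $T$ also annihilates the real and imaginary parts of $\omega_\bk$ for all $\bk\in K_\delta$.
\end{lemma}

\begin{proof}
Extend $T$ to complex functions by linearity. Call $\phi$ \emph{negligible} if $\|T\phi\|_2\lessapprox h^{2D\beta}$. Since $M\le h^{-2D}$, uniformly negligible terms contribute $\lessapprox h^{D\beta}$ to the width. Define the submultiplicative weight
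\[
v(\bk):=1+H\|\bk\|_\infty\quad\text{if }\kappa=1,\qquad v(\bk):=\prod_{j=1}^D(1+H|k_j|)\quad\text{if }\kappa=D .
\]

Write $g\in\cW$ as $g=g_0+g_1$, where $g_0\in\cW$ collects the frequencies with $\|\bk\|_\infty\le1/H$. All other frequencies satisfy $v(\bk)\le2^DH\eta(\bk)$. Hence $g_1/\delta$ has norm $O(H^a/\delta)$ in the algebra with norm $\sum_\bk v(\bk)^a|\widehat\phi_\bk|$. Note that $H^a/\delta\le h^\tau\delta^{a-1}$. Taylor's formula gives
\begin{equation}\label{eq:expand}
\psi(g/\delta)=\sum_{i<q}\sum_{\bk}c_{i,\bk}\,F_i\,\omega_\bk+O(h^{2D\beta}),\qquad F_i:=\psi^{(i)}(g_0/\delta),
\end{equation}
where $c_{i,\bk}$ are the Fourier coefficients of $(g_1/\delta)^i/i!$. For $i=0$ only $\bk=\boldsymbol0$ occurs. For $1\le i<q$,
\begin{equation}\label{eq:coeff}
\sum_\bk v(\bk)^a|c_{i,\bk}|\lesssim\delta^{a-1}.
\end{equation}
Since $a\ge1$, the derivatives of $g_0/\delta$ of order $l\ge1$ are $O(H^{1-l}/\delta)=O(H^{-l})$. By the chain rule, the derivatives of $F_i$ of order $l$ are also $O(H^{-l})$. We now split \eqref{eq:expand} into three ranges.

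\emph{Terms with $v(\bk)\le J^\kappa$.} Here $F_i\omega_\bk$ is negligible. If $\kappa=1$, its derivatives of order $q$ are $O((J/H)^q)=O(h^{(\tau-1)q})$, so on each cell its real and imaginary parts are within $O(h^{\tau q})$ of $\Pi$. If $\kappa=D$, truncate the Fourier series of $F_i$ to the frequencies $\|\bk'\|_\infty\le h^{-\tau}/H$. The uniform error is $O(H^{-D}h^{\tau(l-D)})$ for every fixed $l>D$, and hence $O(h^{2D\beta})$. All resulting frequencies $\bk+\bk'$ lie in $K_\delta$.

\emph{Terms with $v(\bk)>h^{-4D}$.} By \eqref{eq:coeff}, their sum is uniformly $O(h^{4Da})$. This is negligible, because $2a\ge\beta$.

\emph{The remaining terms.} By \eqref{eq:coeff}, their sum lies in $O(J^{-\kappa a}\delta^{a-1})$ times the absolutely convex hull of the functions
\[
\psi^{(i)}(g_0/\delta)\operatorname{Re}\omega_\bk,\qquad\psi^{(i)}(g_0/\delta)\operatorname{Im}\omega_\bk\qquad(g_0\in\cW,\ i<q,\ v(\bk)\le h^{-4D}).
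\]
Corollary~\ref{co:dudley} applies to the images of these functions under $T$, with $\log N_0\lesssim\log(2/h)$, $\sigma\lessapprox1$ and $\Lambda\lessapprox1/\delta$. It gives width $\lessapprox\delta^{-\gamma/2}$. Since $1/J\lessapprox h/\delta$, the lemma follows.
\end{proof}

\subsection{The total error}

\begin{lemma}\label{le:total}
Let $h<1$, and let $T$ be $h$-admissible. With $s$ as in \eqref{eq:rate},
\[
w\big(T(\rho\circ\cG)\big)\lessapprox h^{\min\{\kappa(\beta-1/2),\,s\}}
\]
holds with $\kappa=1$. It holds with $\kappa=D$ if $T$ also annihilates the real trigonometric polynomials with frequencies in $K_\delta$, for all dyadic $\delta\in[h^{1-2\tau},1]$.
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\Z}\zeta(2^jt)=1$ for $t>0$. For $p<\infty$ put $\psi(t)=t_+^p\zeta(t)$. Then $t_+^p=\sum_\delta\delta^p\psi(t/\delta)$, where $\delta$ runs through the integer powers of $2$. Apply this to each singular term in \eqref{eq:rho}, and absorb the scales $\delta>1$ into $\rho_0$.

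The functions in $\cG$ are uniformly bounded, so we may assume that $\rho_0$ has compact support. By Lemma~\ref{le:large} with $\delta=1$, it contributes $\lessapprox h^{\kappa a}$ to the width. This settles the case $p=\infty$.

For $p<\infty$, after shifting $\cG$ by $t_i$ and possibly reflecting $\psi$, it remains to bound $\sum_{\delta\le1}\delta^pw(T\Psi_\delta)$. Since $p>(1+\gamma)/2$, Lemma~\ref{le:small} gives
\[
\sum_{\delta<h^{1-2\tau}}\delta^p\,w(T\Psi_\delta)\lessapprox h^{p+(1-\gamma)/2}.
\]
For the $O(\log(1/h))$ other scales we use Lemma~\ref{le:large}. The expression $(h/\delta)^{\kappa a}\delta^{p+a-1-\gamma/2}$ is monotone in $\delta\in[h,1]$, so it is at most $h^{\kappa a}+h^{p+a-1-\gamma/2}$. Finally, $a=\beta-\frac12-\tau\ge\frac32-\tau$ and $\gamma\le1/\beta+\tau$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\alpha\ge2$, let $\cF$ be a ball in $H_{\alpha,d}$, $W_{\alpha,d}$ or $\cA_{\alpha,d}$, and let $\rho$ have order $p\in[1,\infty]$. Let $\varepsilon>0$ and $L\ge2$. Every data set contains at most $L$ pairs $(\bz_\ell,\widetilde y_\ell)$ which, with suitable positive weights $W_\ell$ of sum one, satisfy
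\[
\sup_{f\in\cF}|e(f,\cX,\cY)-\app_L(f,\cX,\cY)|\lesssim L^{-r^*+\varepsilon}.
\]
The implied constant is independent of $L$, $N$ and the data.
\end{theorem}

\begin{proof}
We may assume that $L$ is large and $\varepsilon<\frac12$. Starting from $\mu$, we apply Lemma~\ref{le:colour} until at most $L$ atoms remain.

At a stage with $m$ light atoms $U'$, choose $h$ with $h^{-D-2\tau}\asymp m$, and form the partition $\cP_h$ of $U'$. Let $V$ be spanned by the functions $1_CQ$, with $C\in\cP_h$ and $Q\in\Pi$, and by the trigonometric polynomials named in Lemma~\ref{le:total}. By (P1) and \eqref{eq:card}, $\dim V\lesssim h^{-D-\tau}=o(m)$.

The map $T$ of Lemma~\ref{le:colour} satisfies $\|T\phi\|_2^2\le m^{-1}\sum_C|C|\dist_C(\phi)^2$, and singletons contribute nothing to this sum. So $T$ is $h$-admissible for large $m$. By Lemma~\ref{le:total} with $\kappa=D$, the error of this stage is
\[
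\lessapprox m^{-1/2}\,h^{\min\{D(\beta-1/2),\,s\}}.
\]
This is $O(m^{-r^*+\varepsilon})$ if $\tau$ is small enough. The number of atoms decreases geometrically, so the errors of all stages add up to $O(L^{-r^*+\varepsilon})$.
\end{proof}

\subsection{Precomputation of the compression weights}

We count arithmetic operations, comparisons and random draws with real numbers. The algorithm has two steps:
\begin{enumerate}
\item Build $\cP_h$ for the smallest $h=R^{-i}$ with $h^{-D-\tau}\dim\Pi\le L$.
\item Reduce each cell as in Lemma~\ref{le:local}.
\end{enumerate}
It evaluates neither the loss nor any model. For the boundedly many $L$ that admit no such $h<1$, it returns a single data point.

\begin{theorem}\label{th:fast}
Under the assumptions of Theorem~\ref{th:upper}, and for sufficiently small $\tau$, this algorithm uses $O(N\log L)$ operations. It returns at most $L$ data pairs, with positive weights of sum one, such that
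\[
\E\err\lesssim L^{-\frac12-\frac1D\min\{\beta-\frac12,\,s\}+\varepsilon}.
\]
If $\beta\ge p+1$, the right-hand side equals $L^{-r^*+\varepsilon}$.
\end{theorem}

\begin{proof}
Each of the $O(\log L)$ levels of the partition costs $O(N)$ operations, and so does the reduction. We have $h\asymp L^{-1/(D+\tau)}$, so the error bound follows from Lemma~\ref{le:local} and Lemma~\ref{le:total} with $\kappa=1$. If $\beta\ge p+1$, then $s\le\beta-\frac12$ and $r^*=\frac12+s/D$.
\end{proof}

\begin{remark}
Some model classes are bounded in $W_{\alpha,d}$ for every $\alpha$. Examples are balls in the reproducing kernel Hilbert space of a Gaussian kernel, and neural networks with a fixed architecture, smooth activations and bounded parameters. For them and $p<\infty$, Theorem~\ref{th:fast} gives every rate below $\frac12+\frac{2p+1}{2D}$, which is the rate for affine models.
\end{remark}

\section{Lower bounds}\label{se:lower}

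\subsection{Arbitrary data structures}

An \emph{$L$-bit compression} assigns a string of $L$ bits to every data set, and a function $\app:\cF\to\R$ to every string. Neither assignment is restricted in any way.

We first isolate a singularity. Let $p<\infty$, let $t_0\in(-B,B)$ be a point at which $\rho$ is not smooth, and let $\lambda\neq0$. Near $t=0$, the function $\rho(t_0-\lambda t)$ is the sum of a smooth function and a non-smooth function $\rho_*(t)=c_+t_+^p+c_-(-t)_+^p$. For an integer $k>p+D+1$, let $\psi$ be the $k$-th forward difference of $\rho_*$ with step $1$. For $t$ and $\delta>0$ in a fixed neighbourhood of zero,
\begin{equation}\label{eq:diff}
\sum_{j=0}^k(-1)^{k-j}\binom kj\rho\big(t_0-\lambda(t+j\delta)\big)=\delta^p\,\psi(t/\delta)+O(\delta^k).
\end{equation}
The function $\psi$ is continuous and tends to zero at infinity. It is not identically zero, since it is not smooth at $0$. The difference of order $k-D$ of $\rho_*$ is $O(|t|^{p-k+D})$ at infinity, and hence integrable. Therefore
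\begin{equation}\label{eq:psihat}
|\widehat\psi(\xi)|^2\lesssim\min(1,|\xi|^{2D})\le|\xi|^{D-1}.
\end{equation}

\begin{theorem}\label{th:lower}
Let $\cF$ and $\rho$ be as in Theorem~\ref{th:upper}, with the non-degeneracy assumption of the introduction. For every $L$-bit compression there is a data set with
\[
\sup_{f\in\cF}|e(f,\cX,\cY)-\app(f)|\gtrsim L^{-r^*}.
\]
\end{theorem}

\begin{proof}
We treat $r=\beta$ and, if $p<\infty$, also $r=\frac12+s/D$. In each case we find $e^{cM}$ probability measures on $[0,1]^D$ with $\err(\mu,\mu')\gtrsim M^{-r}$ for any two of them. Here $c>0$ is fixed, and $M$ runs through an unbounded sequence with bounded consecutive ratios.

This suffices. The class $\rho\circ\cG$ is uniformly Lipschitz, so each measure can be approximated arbitrarily well by a finite data set; in classification we give all points the label $1$. For a suitable $M\asymp L$, two of these data sets receive the same string.

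\emph{Step 1: bumps.} Fix a small $c_1\in(0,\frac1{6D}]$, and $\phi\in C_c^\infty((0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac13,\frac23]$. For a large integer $K$ and $\theta\in\{0,1\}^K$, put
\[
\phi_i(u_1):=\phi(Ku_1/c_1-i)\quad(0\le i<K),\qquad\phi_\theta:=\sum_i\theta_i\phi_i .
\]
Then $\|\phi_\theta\|_{H_{\alpha,1}}\lesssim K^\alpha$, directly for integer $\alpha$ and by H\"older's inequality in general. Splitting the Fourier series at frequency $K$ gives
\[
\|\phi_\theta\|_{\cA_{\alpha,1}}\lesssim K^{1/2}\|\phi_\theta\|_{H_{\alpha,1}}+K^{-1/2}\|\phi_\theta\|_{H_{\alpha+1,1}}\lesssim K^{\alpha+1/2}.
\]
Put $\delta:=c_2K^{-\beta}$. In all three spaces, the norm of $\delta\phi_\theta$ is then as small as we wish if $c_2$ is small.

\emph{Step 2: the exponent $\beta$.} Choose $t_*\in(-B,B)$ near which $\rho$ is smooth, with $\rho'(t_*)\ne0$. Choose points $\bu_i$ with $\phi_i=1$ and last coordinate $0$. By the Gilbert--Varshamov argument, there are $e^{cK}$ sets $S\subset\{0,\dots,K-1\}$ of size $\lfloor K/2\rfloor$ with $|S\setminus S'|\ge K/8$ for any two of them. Consider the uniform measures on $\{\bu_i:i\in S\}$. For the model $f=t_*+\delta\phi_{1_S}$, the losses of the measures belonging to $S$ and $S'$ differ by at least $\frac14|\rho(t_*+\delta)-\rho(t_*)|\gtrsim K^{-\beta}$. This is the claim with $M=K$.

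\emph{Step 3: bent hyperplanes.} Now let $p<\infty$. Write $\bu=(\bu',u_D)\in\Omega:=[0,c_1]^D$. For suitable constants, $\cG$ contains functions that agree on $\Omega$ with
\begin{equation}\label{eq:bent}
t_0-\lambda\big(u_D-b-\ba\cdot\bu'-\delta\phi_\theta(u_1)\big),\qquad\|\ba\|_\infty\le c_1,\quad0\le b\le c_1 .
\end{equation}
To see this, replace each input coordinate $x_j$ by a smooth $1$-periodic function equal to $x_j$ on $[0,\frac12]$. Take $\lambda=1$ for regression and $\lambda>0$ small for classification. Then take $c_1$, and finally $c_2$, small enough. We also choose $c_1$ so small that \eqref{eq:diff} holds for $|t|\le3c_1$.

Let $\Gamma:=[-c_1,c_1]^{D-1}\times[c_1/3,2c_1/3]$. For $(\ba,b)\in\Gamma$ put
\[
z_{\ba,b}(\bu):=\frac{u_D-b-\ba\cdot\bu'}{\delta},\qquad\varphi_{i,\ba,b}:=\psi(z_{\ba,b}-\phi_i)-\psi(z_{\ba,b}).
\]
On $L_2(\Omega)$ define the seminorm
\[
X(v):=\int_\Gamma\ \sum_{i=0}^{K-1}\Big|\int_\Omega v\,\varphi_{i,\ba,b}\,d\bu\Big|\,d\ba\,db .
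\]
The $\phi_i$ have disjoint supports. For fixed $(\ba,b)$ and a suitable $\theta$, the sum over $i$ therefore equals
\[
\int_\Omega v\,\big[\psi(z_{\ba,b}-\phi_\theta)-\psi(z_{\ba,b}-\phi_{\boldsymbol1-\theta})\big]\,d\bu .
\]
Apply \eqref{eq:diff}, and use the functions \eqref{eq:bent} with $b-j\delta$ in place of $b$. For $|v|\le2$ this gives
\begin{equation}\label{eq:Xerr}
X(v)\lesssim\delta^{-p}\sup_{g\in\cG}\Big|\int_\Omega v\,(\rho\circ g)\,d\bu\Big|+\delta^{k-p}.
\end{equation}

\emph{Step 4: an upper bound for $X$.} We average over hyperplanes, as in the Fourier method of discrepancy theory \cite{BC}. Let $v\in L_2(\R^D)$ have compact support. Plancherel's theorem in $b$, the substitution $\boldsymbol\zeta=-\xi\ba$, and \eqref{eq:psihat} give
\begin{align*}
\int_{\R^D}\Big|\int v\,\psi(z_{\ba,b})\,d\bu\Big|^2d\ba\,db
&=\delta^2\iint|\widehat v(-\xi\ba,\xi)|^2\,|\widehat\psi(\delta\xi)|^2\,d\xi\,d\ba\\
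&=\delta^2\iint|\widehat v(\boldsymbol\zeta,\xi)|^2\,\frac{|\widehat\psi(\delta\xi)|^2}{|\xi|^{D-1}}\,d\xi\,d\boldsymbol\zeta\lesssim\delta^{D+1}\|v\|_{L_2}^2 .
\end{align*}
The same bound holds for $\psi(z_{\ba,b}-\phi_i)$, because the shear $u_D\mapsto u_D-\delta\phi_i(u_1)$ preserves volume. Apply both bounds to the restriction of $v$ to the slab $\{\phi_i\ne0\}$. The Cauchy--Schwarz inequality, over $\Gamma$ and over $i$, yields
\begin{equation}\label{eq:Xlip}
X(v)\lesssim\sigma\|v\|_{L_2},\qquad\sigma:=K^{1/2}\delta^{(D+1)/2}.
\end{equation}

\emph{Step 5: random signs attain this bound.} Divide $\Omega$ into $M\asymp\delta^{-D}$ equal cubes of side at most $c_3\delta$. Let $\chi$ take independent random signs on these cubes.

Since $\psi$ is non-zero and vanishes at infinity, there is a bounded interval $I_*$ on which $\psi(t-1)-\psi(t)$ has constant sign and is bounded away from zero. Let $c_3$ be small and $K$ large, and note that $K\delta\to0$. For every $i$ and $(\ba,b)\in\Gamma$, the region $\{\phi_i=1,\ z_{\ba,b}\in I_*\}$ then contains $\gtrsim\delta^{1-D}/K$ of the cubes. By Khintchine's inequality,
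\[
\E X(\chi)\gtrsim K\,\delta^D\,(\delta^{1-D}/K)^{1/2}=\sigma .
\]

Let $\chi'$ be an independent copy of $\chi$. Jensen's inequality gives $\E X(\chi-\chi')\ge\E X(\chi)$. By \eqref{eq:Xlip}, $X(\chi-\chi')$ is a convex function of $M$ independent bounded variables, with Euclidean Lipschitz constant $\Lambda\lesssim\sigma/\sqrt M$. Talagrand's inequality \cite{T} bounds the probability that such a function deviates from its mean by more than $t$ by $Ce^{-ct^2/\Lambda^2}$. Hence $X(\chi-\chi')\gtrsim\sigma$, except with probability $Ce^{-c'M}$.

By a union bound, there are $e^{c''M}$ sign patterns with $X(\chi-\chi')\gtrsim\sigma$ for any two of them. At the cost of a factor $M+1$ in their number, we may assume that $Z:=\int_\Omega(1+\chi)\,d\bu\in(0,2]$ is the same for all. Let $\mu_\chi$ have density $(1+\chi)/Z$ on $\Omega$. Since $\delta^{k-p}=o(\sigma)$, inequality \eqref{eq:Xerr} gives
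\[
\err(\mu_\chi,\mu_{\chi'})\gtrsim\delta^p\sigma\asymp\delta^{D/2+s}\asymp M^{-1/2-s/D}.\qedhere
\]
\end{proof}

\begin{corollary}\label{co:main}
Under the assumptions of Theorem~\ref{th:lower}, let $E_L$ be the supremum over all data sets of the smallest error of a rule \eqref{eq:app} that uses data pairs and non-negative weights of sum one. Then for every $\varepsilon>0$ and $L\ge2$,
\[
(L\log L)^{-r^*}\lesssim E_L\lesssim L^{-r^*+\varepsilon}.
\]
The lower bound remains valid for arbitrary nodes in $[0,1]^d$, arbitrary admissible responses, and real weights bounded by a fixed power of $L$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Rounding the nodes, responses and weights of a rule to $O(\log L)$ bits each changes $\app_L$ by $O(L^{-r^*-1})$. So the lower bound follows from Theorem~\ref{th:lower}.
\end{proof}

\subsection{Nodes that do not depend on the data}

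The next result covers \eqref{eq:app} and the formulas with two sets of weights in \cite{DF,GHW}, provided that the weights are polynomially bounded.

\begin{theorem}\label{th:fixed}
Let $\cF$ and $\rho$ be as in Theorem~\ref{th:lower}, with $p<\infty$. Fix $A_0,\varepsilon>0$, and let $L$ be sufficiently large. For any nodes $\bz_1,\dots,\bz_L\in[0,1]^d$ there is a data set such that
\[
\sup_{f\in\cF}\Big|e(f,\cX,\cY)-\sum_{\ell=1}^L\Phi_\ell(f(\bz_\ell))\Big|\gtrsim L^{-p/d-\varepsilon}
\]
for all measurable functions $\Phi_\ell$ with $|\Phi_\ell|\le L^{A_0}$ on $[-B,B]$.
\end{theorem}

\begin{proof}
Let $\iota(\bx):=(\cos2\pi x_j,\sin2\pi x_j)_{j\le d}\in\R^{2d}$. By a volume argument, some $\bx$ satisfies $\|\iota(\bx)-\iota(\bz_\ell)\|_2\gtrsim L^{-1/d}$ for all $\ell$. Take $\bx$ as the only data point, with response $0$ in regression and label $1$ in classification.

The functions $f_{\ba,b}:=b+\ba\cdot(\iota-\iota(\bx))$ lie in $\cF$, and take values in $[-B,B]$, for $b$ near $t_0$ and $\ba$ in a small ball. Their loss is $\rho(b)$. Let $\ba$ have a fixed smooth density supported in this ball, and put
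\[
\Phi(b):=\E\sum_{\ell=1}^L\Phi_\ell(f_{\ba,b}(\bz_\ell)).
\]
The supremum in the theorem is at least $|\rho(b)-\Phi(b)|$ for all $b$ near $t_0$.

The density of $\ba\cdot(\iota(\bz_\ell)-\iota(\bx))$ has a $k$-th derivative of $L_1$-norm $O(L^{k/d})$. Hence $|\Phi^{(k)}|\lesssim L^{A_0+1+k/d}$. With step $\delta:=L^{-1/d-\varepsilon/p}$, the $k$-th differences of $\Phi$ are $O(L^{A_0+1-k\varepsilon/p})$. This is $o(\delta^p)$ if $k$ is large. By \eqref{eq:diff} with $\lambda=-1$, some $k$-th difference of $\rho$ near $t_0$ has modulus $\gtrsim\delta^p$. Thus $\sup_b|\rho(b)-\Phi(b)|\gtrsim\delta^p$.
\end{proof}

\section{Comparison to data compression with rank-1 lattices and digital nets}\label{se:comparison}

\subsection{Comparison of errors}

The table lists convergence exponents for regression with $\alpha\ge2$, up to an arbitrarily small loss. The entry for digital nets requires an integer $\alpha$.
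\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|l|c|c}
\text{method}&\text{loss}&\text{Korobov space}&\text{Wiener algebra}\\\hline
\text{digital nets \cite{DF}}&\text{squared}&\frac{\alpha}{\alpha+1}&\frac{\alpha}{\alpha+1}\\
\text{rank-1 lattices \cite{GHW}}&\text{squared}&\frac{\alpha-1}2+\frac1{8\alpha}&\frac\alpha2-\frac14\\\hline
\text{optimal}&\text{smooth}&\alpha&\alpha+\frac12\\
\text{optimal}&\text{Huber}&\frac12+\frac{5-1/\alpha}{2(d+1)}&\frac12+\frac{5-2/(2\alpha+1)}{2(d+1)}\\
\text{optimal}&\text{absolute, quantile}&\frac12+\frac{3-1/\alpha}{2(d+1)}&\frac12+\frac{3-2/(2\alpha+1)}{2(d+1)}
\end{array}
\]
By \eqref{eq:rate}, the dimension-independent exponent $\beta$ is attainable exactly when
\[
p\ge D\Big(\beta-\frac12\Big)-\frac12+\frac1{2\beta}.
\]
Among the losses \eqref{eq:rho}, the unbounded growth of the rate found in \cite{GHW} therefore occurs for the smooth ones and for no others. For least absolute deviations in Korobov spaces with $d=3$, for instance, raising $\alpha$ from $2$ to $\infty$ only moves the optimal exponent from $\frac{13}{16}$ to $\frac78$.

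Our nodes are selected from the data, so they lack the structure that permits fast Fourier transforms on lattices. For non-smooth losses and $d>2p$, Theorem~\ref{th:fixed} shows that fixed nodes with polynomially bounded weights are worse than random subsampling in the worst case. Our weights are also positive, so a convex training problem remains convex after compression.

\subsection{Comparison of precomputation cost}

For fixed $d$, the basic algorithm of \cite{DF} needs $O(NL\log L)$ operations, and a variant needs $O(NL^{1/(\alpha+1)+\varepsilon})$. The hyperbolic cross algorithm of \cite{GHW} needs $O(NL^{1/2-1/(4\alpha)+\varepsilon})$.

The algorithm of Theorem~\ref{th:fast} needs $O(N\log L)$ operations, although its constants grow quickly with $d$ and $1/\varepsilon$. It attains the optimal exponent for all losses of order $1$ when $\alpha\ge2$, and for all losses of order $2$ when $\alpha\ge3$. When $s>\beta-\frac12$, and in particular for the squared loss, we obtain the optimal exponent only through Theorem~\ref{th:upper}, for which we claim no cost bound.

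\end{document}
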